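# Linear Label Ranking with Bounded Noise and Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear sorting function ranks $k$ labels by the coordinates of $W^\star x$. Such functions are efficiently learnable from Gaussian features when each pair of labels is misordered with probability at most $\eta<1/2$. We ask what it costs if, in addition, an $\alpha$ fraction of the data distribution is replaced adversarially, features included. A corrupted example affects all $\binom k2$ comparisons, and the known reductions to pairs lose a factor polynomial in $k$.

For isotropic log-concave features and fixed $\eta$, we give a polynomial-time improper algorithm that predicts the *entire ranking* correctly except with probability $O(\alpha\log k)+\epsilon$. For every fixed $\eta>0$, the logarithm is necessary for Statistical Query algorithms of polynomial complexity, even to predict the *top label*. In contrast, error $O(\alpha)+\epsilon$ is attainable with polynomially many samples and unbounded time. For Gaussian features, our lower bound is $\Omega(\alpha\sqrt{\log k})$.

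The algorithm rests on a sharp, dimension-free inequality of Kakeya type. Under any isotropic log-concave measure, a set that fills a constant fraction of each of $m$ centered slabs fills an $\Omega(1/\log m)$ fraction of their union.

## 1 Introduction

In label ranking, the learner receives pairs $(x,\pi)$ of a feature vector $x\in\mathbb R^d$ and a ranking $\pi\in\mathbb S_k$ of $k$ labels, and must rank the labels of a fresh example [HFCB08]. The basic model is the Linear Sorting Function (LSF) $\sigma_W(x)=\mathrm{argsort}(Wx)$, which lists the labels by decreasing score. Fotakis, Kalavasis, Kontonis and Tzamos [FKKT22] gave efficient algorithms for learning LSFs under a ranking analogue of Massart noise [MN06].

**Definition 1** (Bounded Noise [FKKT22]). *A distribution $\mathcal D^\circ$ on $\mathbb R^d\times\mathbb S_k$ is $\eta$-noisy with target $\sigma^\star=\sigma_{W^\star}$ if, for every two labels and almost every $x$, the conditional probability that $\pi$ and $\sigma^\star(x)$ order these labels differently is at most $\eta$.*

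Throughout, $d,k\ge2$, the rows of $W^\star$ are distinct, and $\beta=1-2\eta>0$. The $x$-marginal $\mathcal D_x$ of $\mathcal D^\circ$ is an unknown isotropic log-concave distribution. The top-$r$ disagreement $\mathrm{err}_r(h)$ is the probability, over $x\sim\mathcal D_x$, that $h(x)$ and $\sigma^\star(x)$ differ in one of their first $r$ positions. Thus $\mathrm{err}_1\le\dots\le\mathrm{err}_k$.

Definition 1 constrains every pair of labels at almost every point. It fails as soon as annotators are systematically wrong on a small population, or a few examples are fabricated. We allow both.

**Definition 2** (Corruption). *A distribution $\mathcal D$ is an $\alpha$-corruption of $\mathcal D^\circ$ if their total variation distance is at most $\alpha$. The corruption is label-only if the $x$-marginal of $\mathcal D$ is $\mathcal D_x$.*

One can hope to learn each pairwise boundary up to angle $O(\alpha)$, and no better in the worst case. A union bound then gives $\mathrm{err}_k=O(k^2\alpha)$. For Gaussian features, the geometric lemma of [FKKT22] converts such angles into $\mathrm{err}_r=\widetilde O(kr\alpha)$ for LSF hypotheses. No argument that uses only the largest angle can avoid a factor $k$. Indeed, if the rows of $W^\star$ form a regular $k$-gon, rotating it by $\alpha\le1/k$ changes the top label with probability $\Theta(k\alpha)$. With a thousand labels, such guarantees become vacuous at about one corrupted example in a thousand. This raises the question we study:

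*How must the error of an efficient robust learner grow with the number of labels?*

### 1.1 Our Contributions

**Learning the entire ranking.** Our main result replaces the factor $k^2$ by $\log k$.

**Theorem 1** (Robust Learning Algorithm). *Let $\eta\in[0,1/2)$ and $\epsilon,\delta\in(0,1)$. Let $\mathcal D$ be an $\alpha$-corruption of an $\eta$-noisy distribution with isotropic log-concave marginal. Given $\eta,\epsilon,\delta$ and samples from $\mathcal D$, the algorithm* `RobustLSF` *runs in time $\mathrm{poly}(d,k,1/\beta,1/\epsilon,\log(1/\delta))$. With probability at least $1-\delta$, it outputs $h:\mathbb R^d\to\mathbb S_k$ with*

$$\mathrm{err}_k(h)\le O\!\left(\frac{\alpha\log k}{\beta^{5}}\right)+\epsilon .$$

*If the corruption is known to be label-only, $\widetilde O\big(dk^2\log(1/\delta)/(\epsilon\beta^{10})\big)$ samples suffice.*

The hypothesis is improper: it consists of one halfspace per pair of labels, and it sorts the labels by their number of wins. The algorithm does not need to know $\alpha$. We have not optimized the powers of $\beta$.

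**A matching lower bound.** A Statistical Query (SQ) algorithm [Kea98] chooses functions $\phi:\mathbb R^d\times\mathbb S_k\to[-1,1]$ and receives each $\mathbf E_{\mathcal D}[\phi]$ up to an additive tolerance. `RobustLSF` is such an algorithm, with polynomially many queries of inverse-polynomial tolerance.

**Theorem 2** (SQ Lower Bound). *For every $\eta\in(0,1/2)$ and integer $q\ge1$ there are $c>0$ and $k_0$ with the following property. Let $k\ge k_0$ and $0<\alpha\le1/\log k$, and let $d$ be sufficiently large in terms of $\eta,q,k,\alpha$. No SQ algorithm making at most $d^q$ queries of tolerance $d^{-q}$ achieves*

$$\mathrm{err}_1(h)\le c\,\alpha\log k$$

*with probability $2/3$ on all label-only $\alpha$-corruptions of $\eta$-noisy distributions with isotropic log-concave marginal. If the marginal is promised to be the standard Gaussian, the same holds for error $c\,\alpha\sqrt{\log k}$.*

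Hence, for log-concave features and fixed $\eta\in(0,1/2)$, the best factor in front of $\alpha$ for polynomial SQ algorithms is $\Theta(\log k)$, *for every top-$r$ loss*. The obstacle is computational: with unbounded time, polynomially many samples give error $4\alpha/\beta+\epsilon$ (Proposition 1).

**A Kakeya inequality.** For a unit vector $v$, let $S(v,b)=\{x:|v\cdot x|\le b\}$ be the slab of width $b$ with normal $v$.

**Theorem 3** (Union of Slabs). *Let $x$ be isotropic log-concave in $\mathbb R^d$, and let $S_e=S(v_e,b_e)$, $e\in[m]$, be slabs of widths $b_e\in(0,1]$. Suppose that a set $E$ satisfies $\Pr[E\cap S_e]\ge\lambda\Pr[S_e]$ for all $e$, where $\lambda>0$. Then, for every $L\ge1$,*

$$\Pr\Big[\bigcup_{e}S(v_e,Lb_e)\Big]\le \frac{C\,(L+\log 2m)}{\lambda^2}\,\Pr[E],$$

*where $C$ is a universal constant.*

The dependence on $m$ is optimal (Remark 1). The dilation $L$ is added to the logarithm rather than multiplied by it, which is what makes Theorem 1 tight.

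Our results leave open whether Theorem 1 can be made proper, and which factor between $\sqrt{\log k}$ and $\log k$ is correct for Gaussian features. Theorem 2 says nothing about the case $\eta=0$.

### 1.2 Our Techniques

**Upper bound.** Each pairwise boundary is learned by localization, which examines thinner and thinner slabs around the current guess. We analyze this procedure instance by instance. It can go wrong at a given scale only if a noticeable fraction of a slab at that scale is corrupted, and the later phases then move it little. So each badly learned pair has a *witness*: a corrupted slab whose dilation contains almost all the mistakes on that pair. Theorem 3 shows that a corrupted set of probability $\alpha$ can only supply witnesses whose dilations have a union of probability $O(\alpha\log k)$.

Corrupted features need one more step, since a single point mass can lie in many slabs. We show that it suffices to filter the second moments of the visited slabs and their pairwise intersections.

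**The inequality.** Cauchy–Schwarz reduces Theorem 3 to an energy estimate with a sum over $O(\log(Lm))$ angular scales. In high dimension, each scale can cost $\log m$ on its own. A chaining argument shows that these costs telescope.

**Lower bound.** We hide $k-1$ boundaries in a narrow fan around a known hyperplane. The adversary erases the slab where the comparisons are balanced. Outside this slab each boundary is crossed only rarely, and bounded noise can conceal it. But *some* boundary is crossed on a region $\log k$ times wider than the slab.

### 1.3 Related Work

**Label ranking.** The closest work is [FKKT22], which treats $\alpha=0$. Its algorithms are proper, and it learns in top-$r$ disagreement under Gaussian features from $\widetilde O(dkr/\epsilon)$ samples for fixed $\eta$. We know of no earlier guarantee for rankings under both kinds of noise.

**Robust classification.** Localization gives error $O(\alpha)+\epsilon$ for one homogeneous halfspace under adversarial noise [ABL17], and error $\epsilon$ under Massart noise [DKTZ20, ZSA20]. Our descent step follows the last two papers, and our filter follows [KLS09, DKK+16].

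When only the top label is observed, polynomial-time algorithms for adversarial label noise achieve error $\widetilde O(k^{3/2}\sqrt{\alpha})+\epsilon$ for Gaussian features [DIM26] and $\widetilde O(k\alpha)+\epsilon$ for log-concave ones [DKM26]. Those learners see less than ours and do not face additional bounded noise.

**SQ lower bounds.** We use the hidden-subspace method of [DKS17, DKPZ21]. The idea that Massart noise can conceal a very biased halfspace is from [DKK+22]. Weight matrices with geometrically growing rows appear in [DIM26].

**Kakeya inequalities.** Logarithmic bounds for maximal averages over rectangles in the plane are due to Córdoba [Cór77] and, for arbitrary sets of directions, to Katz [Kat99]. We borrow their $L^2$ method. Our chaining by averages over balls is that of Garsia, Rodemich and Rumsey [GRR70].

## 2 Notation and Preliminaries

Logarithms are natural. Unsubscripted constants $c,C>0$ may change from line to line, and outside Section 5 they are universal. Unless indicated otherwise, $\Pr$ and $\mathbf E$ refer to $x\sim\mathcal D_x$. We write $\|\cdot\|_1$ for the total mass of the absolute value of a signed measure.

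For unit vectors, $\theta(v,v')$ is their angle and $\mathrm{dist}(v,v')=\min\{\|v-v'\|,\|v+v'\|\}$. For slabs $S=S(v,b)$ and $S'=S(v',b')$, put

$$\mathrm{sep}(S,S')=\max\{\mathrm{dist}(v,v'),\,b,\,b'\}.$$

For unit vectors $v,w$ and any $z\neq0$, we have

$$\sin\theta(v,w)=\tfrac12\|v-w\|\,\|v+w\|,\qquad \big\|z/\|z\|-w\big\|\le2\|z-w\|. \tag{1}$$

**Fact 1** ([LV07, KLT09]). *The projection of an isotropic log-concave distribution onto any plane has a density $f$ with $f(z)\le Ce^{-c\|z\|}$ for all $z$, and $f(z)\ge c$ for $\|z\|\le c$.*

Integrating over strips and parallelograms gives constants $c_0,c_1\le1\le C_0$ such that, for all slabs $S=S(v,b)$, $S'=S(v',b')$ and all unit vectors $u$,

$$\mathbf E\big[e^{c_0|u\cdot x|}\mathbf 1_S\big]\le C_0b,\qquad \mathbf E\big[(u\cdot x)^2\mathbf 1_S\big]\le C_0b,\qquad \Pr[S\cap S']\le \frac{C_0\,bb'}{\mathrm{sep}(S,S')}. \tag{2}$$

If $b\le1$ and $u\perp v$, then also

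$$\Pr[S]\ge c_1b,\qquad \mathbf E\big[|u\cdot x|\mathbf 1_S\big]\ge c_1b. \tag{3}$$

**Fact 2.** *Let $v,w$ be unit vectors with $\|w-v\|\le s$, and let $\ell\ge0$ be an integer. Then*

$$\Pr\big[\mathrm{sgn}(w\cdot x)\ne\mathrm{sgn}(v\cdot x),\ |v\cdot x|\ge\ell s\big]\le Cs\,e^{-c_0\ell/2}.$$

*Proof.* Let $u$ be the direction of $w-v$. Disagreement implies $|v\cdot x|\le s|u\cdot x|$. By (2), the part of this event with $ns\le|v\cdot x|<(n+1)s$ has probability at most $C_0(n+1)s\,e^{-c_0n}$. Sum over $n\ge\ell$. □

## 3 Learning LSFs from Corrupted Rankings: Theorem 1

In this section $m=\binom k2$. For a pair $e=(i,j)$ with $i<j$, let $w^\star_e$ be the direction of $W^\star_i-W^\star_j$. Let $y_e=1$ if $i$ precedes $j$ in $\pi$, and $y_e=-1$ otherwise. Definition 1 gives

$$\mathbf E_{\mathcal D^\circ}[y_e\,(w_e^\star\cdot x)\mid x]\ge\beta\,|w_e^\star\cdot x|. \tag{4}$$

### 3.1 The Algorithm

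The algorithm works with a measure $\mathcal Q$, obtained by multiplying $\mathcal D$ by a known weight function of $x$ with values in $[0,1]$. Fix a pair and drop its index. For a unit vector $v$, define

$$G(v,b)=\frac1b\int_{x\in S(v,b)} y\,\big(x-(v\cdot x)v\big)\,d\mathcal Q .$$

> **Algorithm 1:** `Descend`$(K,D,b)$, for a compact convex set $K\not\ni0$ of diameter at most $D$.
>
> 1. Pick $w_1\in K$ and set $T=\lceil D^2/b^2\rceil$.
> 2. For $t=1,\dots,T$: set $v_t=w_t/\|w_t\|$, estimate $G(v_t,b)$ by $\widehat G_t$ to Euclidean error $b/D$, and let $w_{t+1}$ be the projection of $w_t+b\widehat G_t$ onto $K$.
> 3. Return the direction of $\sum_tv_t$.

We say that this call *visits* the slabs $S(v_t,b)$. With $C_1\ge1$ the constant of Claim 1 below, set

$$b_0=\frac{c_1\beta^2}{48C_1},\qquad \rho_j=2^{-j-1},\qquad b_j=\frac{\beta\rho_j}{8C_1}\quad(j\ge1).$$

Let $J$ be the least positive integer with $\rho_{J+1}\le c\epsilon/m$, for a small constant $c$.

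> **Algorithm 2:** `LearnPair`.
>
> 1. Estimate $\int yx\,d\mathcal Q$ by $\widehat z$ to error $c_1\beta/4$. Let $K_0=\{w:\|w\|\le1,\ \widehat z\cdot w\ge c_1\beta/2\}$.
> 2. Let $a_1=$ `Descend`$(K_0,2,b_0)$. If this is undefined, let $a_1$ be any unit vector.
> 3. For $j=1,\dots,J$, let $a_{j+1}=$ `Descend`$(\{w:\|w-a_j\|\le\rho_j\},\,2\rho_j,\,b_j)$.
> 4. Return $\widehat w=a_{J+1}$.

A *round* runs `LearnPair` on all $m$ pairs with the same $\mathcal Q$. Its hypothesis $h$ declares that $i$ beats $j$ when $\widehat w_{ij}\cdot x>0$, and that $j$ beats $i$ otherwise. It then sorts the labels by their number of wins. If all $m$ comparisons at $x$ are correct, then $h(x)=\sigma^\star(x)$.

A round is *accurate* if all its estimates meet the stated errors. It is *tame* if, for all slabs $S,S'$ that it visits, of widths $b,b'$, and all unit vectors $u$,

$$\mathcal Q(S\cap S')\le\frac{5C_0\,bb'}{\mathrm{sep}(S,S')},\qquad \int_S(u\cdot x)^2d\mathcal Q\le5C_0b,\qquad\int(u\cdot x)^2d\mathcal Q\le5. \tag{5}$$

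By (2) and isotropy, $\mathcal D_x$ satisfies these inequalities with $1$ in place of $5$. `RobustLSF` repeats rounds, lowering the weights after each violation of (5) that it detects, until a round passes. The proof below specifies this filter.

### 3.2 The Proof of Theorem 1

The theorem follows from a guarantee for a single round.

**Lemma 1** (Tame Rounds). *If a round is accurate and tame, its hypothesis satisfies*

$$\mathrm{err}_k(h)\le C\beta^{-5}\log k\cdot\|\mathcal Q-\mathcal D^\circ\|_1+\epsilon/2 .$$

*Proof of Theorem 1.* **Label-only corruptions.** Take $\mathcal Q=\mathcal D$. The round is automatically tame, and $\|\mathcal Q-\mathcal D^\circ\|_1\le2\alpha$. It remains to count samples.

By (2), the one-sample estimate of $G(v,b)$ has expected squared norm at most $C_0d/b$. Median-of-means estimation therefore reaches error $b/D$ from $O(dD^2b^{-3}\log(1/\delta'))$ samples, with failure probability $\delta'$. We draw one fresh batch per step, share it among all pairs, and take a union bound over pairs and steps. Up to the logarithmic factor, estimating $\widehat z$ costs $O(d/\beta^2)$ samples, the first call costs $O(d/\beta^{10})$, and phase $j$ costs $O(d/(\beta^5\rho_j))$. Since $\rho_J=\Theta(\epsilon/k^2)$, the total is as claimed.

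**General corruptions.** Start with $\mathcal Q=\mathbf 1\{\|x\|\le R\}\,\mathcal D$, where $R^2=Cd\log k/(\epsilon\beta^5)$. By Markov's inequality,

$$\|\mathcal Q-\mathcal D^\circ\|_1\le2\alpha+d/R^2.$$

Restrict the integrands in (5) to the ball of radius $R$, and divide the quadratic ones by $R^2$. Each condition then reads $\int\psi\,d\mathcal Q\le5\tau$. Here $\psi:\mathbb R^d\to[0,1]$ satisfies $\mathbf E[\psi]\le\tau$, and $\tau\ge\tau_{\min}=1/\mathrm{poly}(d,k,1/\beta,1/\epsilon)$.

After a round, estimate each of these integrals to error $\tau$. For the conditions that range over $u$, estimate the second-moment matrix and take its top eigenvector. If all estimates are below $4\tau$, the round is tame, and we output its hypothesis.

Otherwise we have found $\psi$ with $\int\psi\,d\mathcal Q\ge3\tau$. Replace $\mathcal Q$ by $\mathcal Q'=(1-\psi)\mathcal Q$ and start a new round. Since $\mathcal Q'-\mathcal D^\circ=(1-\psi)(\mathcal Q-\mathcal D^\circ)-\psi\mathcal D^\circ$,

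$$\|\mathcal Q'-\mathcal D^\circ\|_1\le\|\mathcal Q-\mathcal D^\circ\|_1-\int\psi\,d|\mathcal Q-\mathcal D^\circ|+\tau\le\|\mathcal Q-\mathcal D^\circ\|_1-\tau .$$

So the distance to $\mathcal D^\circ$ never increases, and there are $O(1/\tau_{\min})$ rounds. Each round visits polynomially many slabs.

Every quantity used is the expectation under $\mathcal D$ of an explicit, polynomially bounded function, needed to inverse-polynomial error. Each is thus a statistical query. By Hoeffding's inequality, polynomially many fresh samples answer all of them with probability $1-\delta$. Lemma 1, applied to the last round, completes the proof. □

### 3.3 The Proof of Lemma 1

Let $\zeta$ be the $x$-marginal of $|\mathcal Q-\mathcal D^\circ|$, and let $\alpha'=\zeta(\mathbb R^d)=\|\mathcal Q-\mathcal D^\circ\|_1$. The measure $\zeta$ is dominated by the sum of $\mathcal D_x$ and the $x$-marginal of $\mathcal Q$. Hence it satisfies (5) with $6$ in place of $5$.

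Set $\lambda=c_1^2\beta^2/(24C_0)$, and call a slab of width $b$ *dirty* if its $\zeta$-mass is at least $\lambda b$. We may assume $\alpha'\le c\beta^4$ for a small constant $c$, because otherwise the bound in the lemma exceeds $1$. We first fix a pair and analyze `Descend`.

**Claim 1.** *There is a universal constant $C_1\ge1$ with the following property. If $w^\star\in K$, $b\le\min\{1,D\}$, and* `Descend`$(K,D,b)$ *visits no dirty slab, then*

$$\frac1T\sum_t\sin\theta(v_t,w^\star)\le C_1b/\beta .$$

*Proof.* Let $S=S(v,b)$ be a visited slab. Write $w^\star=\cos\theta\,v+\sin\theta\,u$, with $u\perp v$ a unit vector and $\theta\in[0,\pi]$. Then

$$b\,G(v,b)\cdot w^\star=\sin\theta\int_S y\,(u\cdot x)\,d\mathcal Q .$$

On $S$, the numbers $w^\star\cdot x$ and $\sin\theta\,(u\cdot x)$ differ by at most $b$. By (4), (3) and (2),

$$\sin\theta\int_Sy\,(u\cdot x)\,d\mathcal D^\circ\ge\beta\sin\theta\,\mathbf E[|u\cdot x|\mathbf 1_S]-2b\Pr[S]\ge c_1\beta b\sin\theta-2C_0b^2 .$$

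Since $S$ is not dirty, Cauchy–Schwarz gives $\int_S|u\cdot x|\,d\zeta\le\sqrt{\lambda b\cdot6C_0b}=c_1\beta b/2$. Therefore

$$G(v,b)\cdot w^\star\ge\tfrac12c_1\beta\sin\theta-2C_0b .$$

We also have $G(v_t,b)\cdot w_t=0$ and $\|w^\star-w_t\|\le D$, so

$$\widehat G_t\cdot(w^\star-w_t)\ge\tfrac12c_1\beta\sin\theta(v_t,w^\star)-(2C_0+1)b. \tag{6}$$

By Cauchy–Schwarz and (5), with $S'=S$, we have $\|\widehat G_t\|\le5C_0+1$. Projection onto $K$ does not increase the distance to $w^\star$, so

$$\|w_{t+1}-w^\star\|^2\le\|w_t-w^\star\|^2-2b\,\widehat G_t\cdot(w^\star-w_t)+(5C_0+1)^2b^2 .$$

Summing over $t$, the average of the left side of (6) is at most $D^2/(2bT)+O(b)=O(b)$. □

**Claim 2** (Witness Slab). *For each pair, either $\|\widehat w-w^\star\|\le\rho_{J+1}$, or the round visits a dirty slab $S(v,b)$ such that both $w^\star$ and $\widehat w$ lie within distance $80C_1b/\beta$ of $v$.*

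*Proof.* **Initialization.** By (4), (3) and Cauchy–Schwarz,

$$w^\star\cdot\int yx\,d\mathcal Q\ge c_1\beta-\sqrt{6\alpha'}\ge\tfrac34c_1\beta .$$

Hence $w^\star\in K_0$. Also $\|\widehat z\|\le\sqrt5+1/4\le3$. The direction $v$ of any point of $K_0$ satisfies $\widehat z\cdot(v+w^\star)\ge c_1\beta$, so $\|v+w^\star\|\ge c_1\beta/3$. By (1),

$$\|v-w^\star\|\le\frac{6\sin\theta(v,w^\star)}{c_1\beta}.$$

No slab of width $b_0$ is dirty, because $\alpha'<\lambda b_0$. By Claim 1, the mean of the $v_t$ is within $1/8$ of $w^\star$. By (1), $\|a_1-w^\star\|\le1/4=\rho_1$.

**Later phases.** Whatever the data, (1) shows that every $v_t$ in phase $j$ is within $2\rho_j$ of $a_j$. So is their mean, which is therefore nonzero, and $\|a_{j+1}-a_j\|\le4\rho_j$. Summing over the remaining phases gives $\|\widehat w-a_j\|\le8\rho_j$.

Suppose $\|a_j-w^\star\|\le\rho_j$. Then $\|v_t-w^\star\|\le3\rho_j\le3/4$, and (1) gives $\|v_t-w^\star\|\le2\sin\theta(v_t,w^\star)$. If phase $j$ visits no dirty slab, Claim 1 puts the mean of the $v_t$ within $\rho_j/4$ of $w^\star$. Then $\|a_{j+1}-w^\star\|\le\rho_{j+1}$.

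If no phase visits a dirty slab, induction gives the first alternative. Otherwise, let $j$ be the first phase that visits one, say $S(v,b_j)$. Then $\|v-w^\star\|\le3\rho_j$ and $\|v-\widehat w\|\le10\rho_j=80C_1b_j/\beta$. □

To combine the witnesses, we use a version of Theorem 3 for measures, proved in Section 4.

**Lemma 2** (Union of Dirty Slabs). *Let $S_e=S(v_e,b_e)$ be at most $m$ slabs, and let $\lambda,\Lambda>0$. Let $\zeta$ be a finite measure such that, for all $e,e'$,*

$$\zeta(S_e)\ge\lambda b_e,\qquad \zeta(S_e\cap S_{e'})\le\frac{\Lambda\,b_eb_{e'}}{\mathrm{sep}(S_e,S_{e'})} .$$

*Then $\Pr[\bigcup_eS(v_e,Lb_e)]\le C\Lambda\lambda^{-2}(L+\log2m)\,\zeta(\mathbb R^d)$ for every $L\ge1$.*

By Fact 2 with $\ell=0$, the pairs in the first alternative of Claim 2 together cause error at most $Cm\rho_{J+1}\le\epsilon/2$.

Every other pair $e$ has a witness $S(v_e,b_e)$. Put

$$s_e=80C_1b_e/\beta,\qquad \ell=\lceil(2/c_0)\log2m\rceil,\qquad L=80C_1\ell/\beta,$$

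so that $Lb_e=\ell s_e$. Wherever $\widehat w_e$ and $w_e^\star$ disagree, one of them disagrees with $v_e$. By Fact 2, this happens outside $S(v_e,Lb_e)$ with probability $O(s_e/m)$. A dirty slab has $b_e\le\alpha'/\lambda$, so these events have total probability $O(\alpha'/\beta^3)$.

All remaining mistakes lie in $\bigcup_eS(v_e,Lb_e)$. By Lemma 2 with $\Lambda=6C_0$, this set has probability $O(\alpha'\beta^{-5}\log k)$. This proves Lemma 1. □

## 4 A Kakeya Inequality for Log-Concave Measures: Theorem 3

Theorem 3 is the case $\zeta=\mathbf 1_E\mathcal D_x$ of Lemma 2, whose two hypotheses then follow from (3) and (2). We derive Lemma 2 from the following estimate.

**Lemma 3** (Energy Bound). *Let $S_e=S(v_e,b_e)$ be at most $m$ slabs, let $L\ge1$, and let $U_e\subseteq S(v_e,Lb_e)$ be disjoint sets. Put $\mu_e=\Pr[U_e]$ and $M=\sum_e\mu_e>0$, and assume $\mu_e\ge M/(2m)$ for all $e$. Then*

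$$\sum_{e,e'}\frac{\mu_e\mu_{e'}}{\mathrm{sep}(S_e,S_{e'})}\le C(L+\log2m)\,M .$$

*Proof of Lemma 2.* Partition $U=\bigcup_eS(v_e,Lb_e)$ into sets $U_e\subseteq S(v_e,Lb_e)$. Discard the indices with $\Pr[U_e]<\Pr[U]/(2m)$. The remaining ones satisfy the hypothesis of Lemma 3, with $M\ge\Pr[U]/2$.

Let $g=\sum_e(\mu_e/b_e)\mathbf 1_{S_e}$, summed over the remaining indices. By the hypotheses on $\zeta$ and Cauchy–Schwarz,

$$(\lambda M)^2\le\Big(\int g\,d\zeta\Big)^2\le\zeta(\mathbb R^d)\int g^2d\zeta\le\Lambda\,\zeta(\mathbb R^d)\sum_{e,e'}\frac{\mu_e\mu_{e'}}{\mathrm{sep}(S_e,S_{e'})} .$$

Apply Lemma 3 and divide by $\lambda^2M$. □

### 4.1 The Proof of Lemma 3

Write $\mathrm{dist}(e,e')$ for $\mathrm{dist}(v_e,v_{e'})$. Let $B(e,\rho)$ be the set of indices within distance $\rho$ of $e$, and let $\mu(e,\rho)$ be its total $\mu$-mass. Define

$$h_\rho(e)=\sum_{i\ge0}2^{-i}\log\frac{\mu(e,4\rho)}{\mu(e,2^{-i}\rho)},\qquad H_\rho(e)=h_\rho(e)+\frac{Lb_e}{\rho}.$$

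The main step shows that a ball of radius $\rho$ can carry mass much larger than $\rho$ only on indices where $H_\rho$ is large.

**Claim 3.** *For every index $o$ and all $\rho>0$, $t\ge0$, the indices $e\in B(o,\rho)$ with $H_\rho(e)\le t$ have total mass at most $C\rho(1+t)$.*

*Proof.* Let $\nu$ be the restriction of $\mu$ to $A=B(o,2\rho)$, normalized to a probability measure. Put $X_e=|v_e\cdot x|$. For any two indices there is a unit vector $u_{ee'}$, independent of $x$, with

$$|X_e-X_{e'}|\le\mathrm{dist}(e,e')\,|u_{ee'}\cdot x| .$$

Define

$$\Psi(x)=\sum_{e,e'\in A}\nu_e\nu_{e'}\exp(c_0|u_{ee'}\cdot x|)\ge1 .$$

For nonempty $P\subseteq A$, let $X_P$ be the $\nu$-average of $X_e$ over $P$. If all distances between $P$ and $P'$ are at most $s$, Jensen's inequality gives

$$|X_P-X_{P'}|\le\frac s{c_0}\log\frac{\Psi}{\nu(P)\nu(P')}. \tag{7}$$

Fix $e\in B(o,\rho)$. Consider the decreasing sets $P_{-1}=A$ and $P_i=B(e,2^{-i}\rho)$ for $i\ge0$. Distances between $P_{i-1}$ and $P_i$ are at most $4\cdot2^{-i}\rho$. Since $A\subseteq B(e,4\rho)$,

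$$\nu(P_{i-1})\ge\nu(P_i)\ge\frac{\mu(e,2^{-i}\rho)}{\mu(e,4\rho)} .$$

For large $i$ we have $X_{P_i}=X_e$. Summing (7) along the chain yields

$$|X_A-X_e|\le\frac{8\rho}{c_0}\big(\log\Psi+h_\rho(e)\big).$$

On $U_e$ we have $X_e\le Lb_e$. Therefore all the disjoint sets $U_e$ counted in the claim lie in the single event

$$\mathcal E=\big\{X_A\le(8\rho/c_0)(t+\log\Psi)\big\}.$$

It remains to bound $\Pr[\mathcal E]$. If $X_A\le s$, then $X_e\le2s$ for at least half of the indices under $\nu$. Thus, by the first inequality of (2),

$$\mathbf E\big[\Psi\,\mathbf 1\{X_A\le s\}\big]\le2\sum_{e\in A}\nu_e\,\mathbf E\big[\Psi\,\mathbf 1\{X_e\le2s\}\big]\le4C_0s .$$

Splitting according to $n=\lfloor\log\Psi\rfloor$, we obtain

$$\Pr[\mathcal E]\le\sum_{n\ge0}e^{-n}\cdot4C_0\cdot\frac{8\rho}{c_0}(t+n+1)\le C\rho(1+t).\qquad\square$$

From now on, $\rho$ ranges over the integer powers of $2$. Since $1/s\le\sum_{\rho\ge s}1/\rho$ for all $s>0$, the sum in Lemma 3 is at most $\sum_\rho I_\rho/\rho$, where

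$$I_\rho=\sum_{e,e':\ \mathrm{sep}(S_e,S_{e'})\le\rho}\mu_e\mu_{e'} .$$

The scales $\rho\ge M$ contribute at most $2M$, because $I_\rho\le M^2$. At the other scales, by symmetry, we lose at most a factor $2$ by keeping only the terms with $H_\rho(e')\le H_\rho(e)$. Claim 3, with $o=e$ and $t=H_\rho(e)$, then gives

$$\frac{I_\rho}{\rho}\le C\sum_{e:\ b_e\le\rho}\mu_e\big(1+H_\rho(e)\big).$$

So it suffices to prove, for each $e$, that

$$\sum_{b_e\le\rho<M}\Big(1+\frac{Lb_e}{\rho}+h_\rho(e)\Big)\le C(L+\log2m).$$

We bound the three terms in turn.

1. By (2), $M/(2m)\le\mu_e\le C_0Lb_e$. Hence there are at most $1+\log_2(2C_0Lm)$ scales.
2. The terms $Lb_e/\rho$ form a geometric series with sum at most $2L$.
3. The function $\rho\mapsto\log\mu(e,\rho)$ is nondecreasing and stays between $\log\mu_e$ and $\log M$. The last sum therefore telescopes:

$$\sum_\rho h_\rho(e)\le\sum_{i\ge0}2^{-i}(i+2)\log\frac M{\mu_e}\le6\log2m .$$

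This proves Lemma 3. □

**Remark 1.** *The factor $\log m$ in Theorem 3 cannot be improved. Let $x_0,\dots,x_m$ be independent Laplace variables of variance one, and let $\gamma=1/\log m$. The set $E=\{|x_0|\le2\gamma\}$ has probability $O(\gamma)$. It fills a constant fraction of each slab $\{|x_0-\gamma x_l|\le\gamma\}$, since it contains the part where $|x_l|\le1$. For any fixed $|x_0|\le1/2$, each slab contains $x$ with probability $\Omega(m^{-1/\sqrt2})$, independently. So the union has probability $\Omega(1)$.*

## 5 Statistical Query Lower Bounds for Top-1 Disagreement: Theorem 2

In this section the labels are $0,1,\dots,m$, where $m=k-1$. We write $\varphi$ for the standard Gaussian density and put $n=6q+1$. The construction uses a one-dimensional gadget, whose proof is in Section 5.1.

**Lemma 4** (Concealing a Tail). *There are $s_0\ge1$, $c>0$ and $m_0$, depending only on $\eta$ and $n$, with the following property. For every $m\ge m_0$ there are an even log-concave density $A$, a number $s_1\in[2s_0,\log m]$, and a measurable function $p:[0,\infty)\times\mathbb R\to[0,1]$ such that:*

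1. *$A/\varphi$ is bounded, and $A$ has the same moments as $\varphi$ up to degree $n$.*
2. *$\int_{s_1}^\infty A\ge1/m$ and $s_1\ge c\log m$.*
3. *For $s\ge s_0$, we have $p(s,u)=1$ when $u>s$, and $p(s,u)\le\eta$ when $u\le s$.*
4. *For all $s\ge0$ and $0\le j\le n$, we have $\int u^jp(s,u)A(u)\,du=\frac\eta2\int u^j\varphi(u)\,du$.*

*One may instead take $A=\varphi$, with the bound $s_1\ge c\log m$ replaced by $s_1=\sqrt{\log m}$.*

*Proof of Theorem 2.* Put $\gamma=\alpha/(2s_0)$ and $\Delta=s_1\gamma/20$. We show that the algorithm cannot achieve $\mathrm{err}_1(h)\le\Delta/10$. The two choices of $A$ then give the two statements.

**The features.** Write $x=(x_0,z)$ with $z\in\mathbb R^{d-1}$. Let $V$ be an $m\times(d-1)$ matrix with orthonormal rows, and let $g=Vz$. Draw $x_0$ from $\varphi$, each $g_l$ from $A$, and the component of $z$ orthogonal to the rows of $V$ from the standard Gaussian, all independently. This distribution is isotropic and log-concave. It is the standard Gaussian when $A=\varphi$.

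**The target.** For $y\in\{\pm1\}^m$, define a ranking $\mathrm{rk}(y)$ as follows. Start from the list $(0)$. For $l=1,\dots,m$, insert $l$ at the front if $y_l=1$, and at the back otherwise. Thus, for $l>l'$, label $l$ precedes $l'$ exactly when $y_l=1$.

Let $y_l^\star=\mathrm{sgn}(\gamma g_l-x_0)$. Define $W^\star$ by

$$W_0^\star\cdot x=0,\qquad W^\star_l\cdot x=\kappa^{-l}(\gamma g_l-x_0).$$

The event $I=\{\sigma^\star(x)\ne\mathrm{rk}(y^\star)\}$ has probability tending to $0$ as $\kappa\downarrow0$. Fix $\kappa>0$ so that $\Pr[I]\le\min\{\alpha/2,\Delta/10\}$.

**The rankings.** Let $\varsigma=\mathrm{sgn}(x_0)$ and $s=|x_0|/\gamma$, so that $y_l^\star=\varsigma$ exactly when $\varsigma g_l>s$, apart from a null set. Given $x$, independently for each $l$, set $y_l=\varsigma$ with probability $p(s,\varsigma g_l)$, and $y_l=-\varsigma$ otherwise. Let $\mathcal D_V$ be the law of $(x,\mathrm{rk}(y))$.

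By Item 3, when $s\ge s_0$ each $y_l$ differs from $y_l^\star$ with probability at most $\eta$. So the condition of Definition 1 holds outside $\{s<s_0\}\cup I$. This set has probability at most $s_0\gamma+\alpha/2=\alpha$. Replacing $\pi$ by $\sigma^\star(x)$ on it gives an $\eta$-noisy distribution, of which $\mathcal D_V$ is a label-only $\alpha$-corruption.

Let $\mathcal D_0$ be the reference distribution in which $x$ is standard Gaussian and $p$ is replaced by the constant $\eta/2$. No fixed query is likely to tell the two apart.

**Claim 4.** *For every query $\phi$ and uniformly random $V$,*

$$\Pr_V\big[\,|\mathbf E_{\mathcal D_V}\phi-\mathbf E_{\mathcal D_0}\phi|>d^{-q}\,\big]=O(d^{-q-1}),$$

*where the implied constant depends only on $\eta,q,k$.*

*Proof.* Let $F_V=d\mathcal D_V/d\mathcal D_0-1$, and take inner products in $L^2(\mathcal D_0)$. Under $\mathcal D_0$, the vector $z$ is Gaussian and independent of $(x_0,y)$.

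Fix $(x_0,y)$. Then $F_V+1$ is a product over $l$ of one of the two functions

$$\frac{A(u)\,p(s,u)}{\varphi(u)\,\eta/2},\qquad\frac{A(u)\,(1-p(s,u))}{\varphi(u)\,(1-\eta/2)},$$

evaluated at $u=\varsigma g_l$. So $|F_V|\le\Gamma$ for some $\Gamma=\Gamma(\eta,q,k)$. By Items 1 and 4, $F_V$ is orthogonal, as a function of $g$, to all polynomials of degree at most $n$.

Take a second matrix $V'$, and rotate $Vz$ and $V'z$ into the singular bases of $VV'^\top$. Their coordinates then form independent Gaussian pairs, with correlations at most $\|VV'^\top\|_{\mathrm{op}}$. The Hermite expansion and Cauchy–Schwarz give, as in [DKPZ21],

$$|\langle F_V,F_{V'}\rangle|\le\Gamma^2\,\|VV'^\top\|_{\mathrm{op}}^{n+1}.$$

For independent uniform $V,V'$, each entry of $VV'^\top$ is distributed as one coordinate of a random unit vector in $\mathbb R^{d-1}$. Hence $\mathbf E\|VV'^\top\|_{\mathrm{op}}^{2n+2}=O(d^{-n-1})$. By Cauchy–Schwarz in $L^2(\mathcal D_0\otimes\mathcal D_0)$,

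$$\mathbf E_V\langle F_V,\phi\rangle^2=\big\langle\mathbf E_V[F_V\otimes F_V],\phi\otimes\phi\big\rangle\le\big(\mathbf E_{V,V'}\langle F_V,F_{V'}\rangle^2\big)^{1/2}=O(d^{-3q-1}).$$

Markov's inequality finishes the proof. □

On the other hand, a good hypothesis supplies a query that does tell them apart. Let $h_1(x)$ be the top label of $h(x)$. Define $\phi_h=y_{h_1(x)}$ if $x_0\ge s_0\gamma$ and $h_1(x)\ne0$, and $\phi_h=0$ otherwise. This is a valid query, because $y_l$ records whether $l$ precedes $0$ in $\pi$.

**Claim 5.** *We have $\mathbf E_{\mathcal D_0}\phi_h\le0$ for every $h$. If $\mathrm{err}_1(h)\le\Delta/10$ for the instance $\mathcal D_V$, then $\mathbf E_{\mathcal D_V}\phi_h\ge\Delta/2$.*

*Proof.* Under $\mathcal D_0$, each $y_l$ has conditional mean $\eta-1<0$ when $x_0>0$. This gives the first statement.

For the second, let $\mathcal F=\{x_0\ge s_0\gamma,\ \max_l\gamma g_l>x_0\}$. By Item 2, $\max_lg_l>s_1$ with probability at least $1/2$. Since $s_1\gamma\le1$ and $\varphi(1)>1/5$,

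$$\Pr[\mathcal F]\ge(s_1-s_0)\gamma/10\ge\Delta .$$

Suppose that $x\notin I$, that $h_1(x)$ is correct, and that $x_0\ge s_0\gamma$. If $x\notin\mathcal F$, then $h_1(x)=0$. If $x\in\mathcal F$, then $l=h_1(x)$ satisfies $l\ge1$ and $g_l>s$, so $y_l=1$ by Item 3. Thus $\phi_h=\mathbf 1_{\mathcal F}$ outside an event of probability $\Delta/5$. It follows that $\mathbf E_{\mathcal D_V}\phi_h\ge\Delta-2\Delta/5$. □

Now fix the random bits of the algorithm, and answer its queries with their exact values under $\mathcal D_0$. This produces at most $d^q$ queries and a hypothesis $h$, none of which depend on $V$.

By Claim 4, with probability $1-O(1/d)$ over $V$, all these answers are valid for $\mathcal D_V$ and $\mathbf E_{\mathcal D_V}\phi_h\le d^{-q}$. For large $d$ we have $d^{-q}<\Delta/2$, and Claim 5 then gives $\mathrm{err}_1(h)>\Delta/10$.

Averaging over the random bits, there is a $V$ on which the algorithm succeeds with probability $O(1/d)$, against the oracle that reports the value under $\mathcal D_0$ whenever this is allowed. □

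### 5.1 The Proof of Lemma 4

Fix a smooth even bump function that is positive exactly on $(-1,1)$. Multiply it by the polynomials dual to $1,u,\dots,u^n$ in the inner product that it defines. This gives smooth functions $\chi_0,\dots,\chi_n$, supported in $[-1,1]$, such that $\int u^i\chi_j=\mathbf 1\{i=j\}$ and $\chi_j$ has the parity of $j$.

**Proof of Item 1.** For $a\ge2$, let $\Phi(u)=u^2/2$ when $|u|\le a$, and $\Phi(u)=a|u|-a^2/2$ otherwise. For $R\ge a$, define

$$A_0(u)=\frac{e^{-\Phi(u)}}{\sqrt{2\pi}}\mathbf 1\{|u|\le R\},\qquad \varepsilon_j=\int u^j(\varphi-A_0),\qquad A=A_0+\sum_{j=0}^n\varepsilon_j\chi_j .$$

Then $A$ is even, has compact support, and has the Gaussian moments up to degree $n$, including total mass $1$.

The functions $\varphi$ and $A_0$ agree on $[-a,a]$, and both are at most $e^{-a|u|/2}$ outside it. So $\varepsilon_j\to0$ as $a\to\infty$, uniformly in $R$. Fix $a=a(n)$ so large that, on $[-1,1]$, we have $A\ge1/5$ and $(\log A)''<0$. The correction is smooth and vanishes outside $[-1,1]$, and $\Phi$ is convex. Hence $A$ is log-concave.

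**Proof of Item 2.** Take $s_1=(\log m)/(2a)$ and $R=\max\{a,s_1+1\}$. Since $\Phi(u)\le a|u|$, for large $m$ we have

$$\int_{s_1}^\infty A\ge\frac{e^{-a(s_1+1)}}{\sqrt{2\pi}}=\frac{e^{-a}}{\sqrt{2\pi m}}\ge\frac1m .$$

For $A=\varphi$ and $s_1=\sqrt{\log m}$, the tail is at least $\varphi(s_1+1)$, which also exceeds $1/m$ for large $m$.

**Proof of Items 3 and 4.** For $s<s_0$, let $p(s,u)=\eta/2$. For $s\ge s_0$, let

$$p(s,u)=\frac\eta2+\Big(1-\frac\eta2\Big)\Big(\mathbf 1\{u>s\}-\sum_{j=0}^n\frac{\chi_j(u)}{A(u)}\int_s^\infty t^jA(t)\,dt\Big),$$

where the sum is taken to be zero for $|u|\ge1$. Item 4 follows from Item 1 and the duality of the $\chi_j$.

For both choices of $A$, we have $A\ge1/5$ on $[-1,1]$ and $A(t)\le e^{-\Phi(t)}$ for $t\ge1$. So the sum tends to $0$ as $s\to\infty$, uniformly in $u$ and $R$. Choose $s_0=s_0(\eta,n)\ge1$ so that its absolute value is at most $\eta/2$ for all $s\ge s_0$. Then $p$ takes values in $[0,1]$ and satisfies Item 3. Finally, $s_1\ge2s_0$ for large $m$. □

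## 6 Learning with Unbounded Computation

We conclude by showing that the logarithm in Theorem 2 is not a statistical barrier. The estimator is a tournament in the style of Birgé [Bir83].

**Proposition 1.** *Let $\mathcal D$ be an $\alpha$-corruption of an $\eta$-noisy distribution. From $N=\widetilde O\big((dk+\log(1/\delta))/(\beta\epsilon)^2\big)$ samples and with unbounded time, one can find, with probability $1-\delta$, an LSF $h$ with $\mathrm{err}_k(h)\le4\alpha/\beta+\epsilon$.*

*Proof.* Break ties between scores by label index. For matrices $W,W'$, consider the pairs that $\sigma_W(x)$ and $\sigma_{W'}(x)$ order differently. Score such a pair $+1$ if $\pi$ sides with $W$, and $-1$ otherwise. Let $f_{W,W'}(x,\pi)$ be the average score, or $0$ if there is no such pair. Then $f_{W',W}=-f_{W,W'}$, and Definitions 1 and 2 give

$$\mathbf E_{\mathcal D}f_{W^\star,W}\ge\beta\,\mathrm{err}_k(\sigma_W)-2\alpha .$$

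On $N$ examples, the rankings $\sigma_W(x)$ are determined by the signs of $N\binom k2$ linear forms in $dk$ variables. So the functions $f_{W,W'}$ have $(Nk)^{O(dk)}$ distinct restrictions to the sample. By symmetrization, with probability $1-\delta$, all their empirical means $\widehat{\mathbf E}f_{W,W'}$ are accurate to $\beta\epsilon/2$.

Let $\widehat W$ minimize $\max_{W'}\widehat{\mathbf E}f_{W',W}$ over $W$. Then

$$\beta\,\mathrm{err}_k(\sigma_{\widehat W})-2\alpha-\frac{\beta\epsilon}2\le\widehat{\mathbf E}f_{W^\star,\widehat W}\le\max_{W'}\widehat{\mathbf E}f_{W',W^\star}\le2\alpha+\frac{\beta\epsilon}2 .$$

Rearranging gives the claim. □
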